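# How Transfer and Queries Combine: The Optimal ℓ₂ Attack on Isotropic Gaussian Losses with Sublinearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a score-based attacker who holds a surrogate model and may query the target loss $q$ times in dimension $D$. In prior-guided gradient estimation, transfer and queries contribute in quadrature. We ask how they combine in the best complete attack, when computation on the surrogate is unlimited.

We answer this for the $\ell_2$ ball when the two losses are isotropic Gaussian polynomials of fixed degree with known correlation $\alpha$. Suppose that $1\ll q\ll D$, $\alpha^2D\to\infty$ and $(1-\alpha^2)q/(\alpha^2D)\to\theta$. Then the optimal loss, divided by $\alpha\sqrt D$, converges to an explicit variational formula. For homogeneous losses of degree $p$, the limit is
$$A+\sqrt{(G-A)^2+\theta},\qquad A=2\sqrt{(p-1)/p},$$
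where $G$ is the normalized maximum of the surrogate. The part of the surrogate's value that Hessian ascent reaches therefore adds linearly to the value of the queries, and the remainder adds in quadrature. The upper bound holds for all adaptive attacks, with no stability or running-time assumption.

## 1 Introduction

A black-box attacker can optimize a surrogate model and transfer the result, or query the target model. Cheng, Dong, Pang, Su and Zhu [1] combine the two in the prior-guided random gradient-free (P-RGF) method. They bias the query directions towards the surrogate gradient and derive the best bias from $q$, $D$ and the cosine $\alpha$ between the two gradients. Their solution starts to use queries at about $q=\alpha^2D/2$, so the two resources compete on the scale $q\asymp\alpha^2D$.

That analysis concerns one gradient. With orthogonal queries, the squared cosine of the estimate is about $\alpha^2+(1-\alpha^2)q/D$ [2, 3], so the resources add in quadrature. A surrogate, however, is a whole function, and an attacker may study it for as long as it likes. This raises a question: *what replaces the quadrature law when the loss is nonlinear and the entire attack is optimized?*

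There is a conflict between the two resources. The best points of the surrogate may be isolated, and then the answers to the queries have little to choose between. To use the answers, the attacker must keep many continuations open, and this lowers the surrogate value that it can reach.

We determine this tradeoff for isotropic Gaussian polynomial losses on the $\ell_2$ ball, in the regime stated in the abstract.

- Theorem 1 gives the optimal loss over all attacks, which is also a sharp threshold for success. Algorithm 1 attains it by alternating exhaustive search on the surrogate with RGF steps.
- Corollary 1 solves the formula for homogeneous losses. Degree one gives quadrature, degree two gives addition, and higher degrees lie strictly between them.
- Corollary 2 shows that the advantage of unlimited computation vanishes as $\theta\to\infty$. If the loss has a quadratic term and no linear term, it vanishes at a finite $\theta$.

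## 2 Background

### 2.1 Adversarial setup

We place the clean input at the origin and maximize the target loss $f$ over $\{x\in\mathbb R^D:\|x\|\le1\}$. A *mixture* is a polynomial with nonnegative coefficients and no constant term. Fix a mixture $\xi$ with $\xi(1)=1$. Let $h$ and $r$ be independent centered Gaussian fields with
$$\mathbb E\,h(x)h(y)=\mathbb E\,r(x)r(y)=\xi(\langle x,y\rangle).$$
The surrogate loss is $h$, and the target loss is
$$f=\alpha h+\sqrt{1-\alpha^2}\,r,\qquad 0<\alpha<1 .$$
The two losses have the same law. At a fixed nonzero input, their gradients have cosine $\alpha+O_P(D^{-1/2})$, so $\alpha$ has the same meaning as in [1].

An *attack* is a measurable randomized procedure that knows $\xi$, $\alpha$ and all of $h$. It makes at most $q$ adaptive, exact evaluations of $f$ anywhere in $\mathbb R^D$, and returns a point $\hat x$ of the ball.

### 2.2 Black-box attacks

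RGF methods estimate gradients from finite differences in random directions [4]. Time and data priors were introduced in [5], and surrogate gradients were used in [1, 2, 6]. Convergence rates with such directional hints are proved in [3, 7]. The closest model to ours is that of Cheng et al. [8], who use the surrogate as the mean of a Gaussian process and bound the regret of Bayesian optimization. These works analyze gradient estimation or particular algorithms. They do not determine the best loss that a complete attack can reach.

### 2.3 Gaussian losses

The field $h$ is a spherical spin glass. For a field with mixture $\zeta$, the maximum over the unit sphere, divided by $\sqrt D$, converges in probability to
$$\Gamma(\zeta)=\inf_\varphi\frac12\Big[\zeta'(0)\varphi(0)+\int_0^1\Big(\zeta''\varphi+\frac1\varphi\Big)dt\Big].\tag{1}$$
Here $\varphi$ ranges over positive, continuous, concave, nonincreasing functions on $[0,1]$ ([9, 10]; see [11, Theorem 2.1]). Put
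$$G=\Gamma(\xi),\qquad A=\int_0^1\sqrt{\xi''(t)}\,dt .$$

Subag's Hessian ascent reaches $A$ in polynomial time [12]. When $\xi'(0)=0$, Huang and Sellke show that no algorithm depending on $h$ in a Lipschitz way does better [13, 14].

We borrow three ideas from this literature: Hessian ascent [12], uniform concentration over orthogonal increments [15], and bounding the value of a branching tree level by level [13, 14]. The trees of Huang and Sellke come from perturbing $h$, and they need the algorithm to be stable. We keep $h$ fixed, resample the answers to the queries, and take weak limits along the tree, as in asymptotic Banach space theory [16]. This requires no stability.

## 3 Methodology

### 3.1 Attack value framework

For $0\le a\le b\le1$, define
$$R(b)=\Gamma\big(t\mapsto\xi(bt)\big),\qquad J(a,b)=\Gamma(\xi_{a,b}),$$
$$\xi_{a,b}(t)=\xi(a+(b-a)t)-\xi(a)-\xi'(a)(b-a)t .$$
Thus $R(b)$ is the best surrogate value at squared radius $b$. We will see that $J(a,b)$ is the best gain available in many orthogonal directions when moving from squared radius $a$ to $b$.

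A *schedule* is a finite sequence $0\le t_0<\dots<t_K=1$, with $K\ge0$, in which each interval $[t_{j-1},t_j]$ is labelled *jump* or *query*. Let $S$ be the union of the query intervals. Define
$$\boxed{\;\mathcal V(\theta)=\sup_{\text{schedules}}\Big\{R(t_0)+\sum_{\text{jumps }[a,b]}J(a,b)+\int_S\sqrt{\xi''}\,dt+\Big(\theta\int_S\xi'\,dt\Big)^{1/2}\Big\}.\;}\tag{2}$$

Let $\gamma_\tau$ be the point above which the semicircle law on $[-2,2]$ has mass $\tau$. Then $\gamma_0=2$ and $2-\gamma_\tau=O(\tau^{2/3})$.

**Theorem 1.** *In the setup of Section 2.1, let $D\to\infty$, with $\alpha$ and $q$ depending on $D$ so that*
$$q\to\infty,\qquad\alpha^2D\to\infty,\qquad\theta_D:=\frac{(1-\alpha^2)q}{\alpha^2D}\to\theta\in[0,\infty),\qquad\frac qD\to\tau\in[0,1).$$
*Write $Y=f(\hat x)/(\alpha\sqrt D)$.*

1. *For every sequence of attacks and every $\epsilon>0$, $\;\mathbb P(Y>\mathcal V(\theta)+\epsilon)\to0$.*
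2. *For every $\epsilon>0$, Algorithm 1 with suitable parameters independent of $D$ satisfies*
$$\liminf\mathbb EY\ge\mathcal V(\theta)-(1-\gamma_\tau/2)A-\epsilon .$$
3. *If $\tau=0$, then $\sup_{\rm attacks}\mathbb EY\to\mathcal V(\theta)$, and some sequence of attacks has $Y\to\mathcal V(\theta)$ in probability.*

All proofs are in Appendix A.

**Remark 1.** Part 3 covers the whole scale $q\asymp\alpha^2D$ for weak priors, that is, for $D^{-1/2}\ll\alpha\ll1$. Suppose that misclassification requires loss $m\alpha\sqrt D$. The best success probability then tends to one if $m<\mathcal V(\theta)$, and to zero if $m>\mathcal V(\theta)$.

### 3.2 The attack

Fix a schedule and an integer $k$. Divide the query intervals into $N$ short pieces in total. Since $h$ and $\alpha$ are known, a query to $f$ reveals the value of $r$ at the same point.

> **Algorithm 1** Scheduled prior-guided attack
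>
> **Input:** The surrogate $h$; query access to $f$; budget $q$; the subdivided schedule; $k$.
>
> 1. Let $x$ maximize $h$ on $\{\|x\|^2=t_0\}$. Process the intervals from left to right.
> 2. **On a jump $[a,b]$:**
>    - Find pairwise orthogonal $y_1,\dots,y_k\perp x$ of squared norm $b-a$ that maximize $\sum_ih(x+y_i)$.
>    - Set $x\leftarrow x+y_i$ for a uniformly random $i$.
> 3. **On a query piece $[t,t+s]$:**
>    - Set $n=\big\lfloor(q-N)\,(\xi(t+s)-\xi(t))\big/\int_S\xi'\big\rfloor$.
>    - Choose orthonormal $u_1,\dots,u_n$ in the span of the top $q+2$ eigenvectors of $\nabla^2h(x)$, orthogonal to $x$, $\nabla h(x)$ and all earlier query points.
>    - With $n+1$ queries, obtain $d_i=r(x+\sqrt s\,u_i)-r(x)$ for all $i$.
>    - Set $\hat g=\sum_id_iu_i$ and $x\leftarrow x+\sqrt s\,\hat g/\|\hat g\|$.
> 4. **Return** $x$.

The algorithm makes at most $q$ queries, all inside the ball. The directions $u_i$ exist because at most $q-n$ queries precede them. The vector $\hat g$ is an RGF estimate of the gradient of the residual $r$. The prior enters through the choice of directions, in which the surrogate increases to second order whatever the answers are (for small $\tau$).

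## 4 Results

### 4.1 Solving for the optimal schedule

**Corollary 1.** *If $\xi(t)=t^p$, then $A=2\sqrt{(p-1)/p}$ and*
$$\mathcal V(\theta)=A+\sqrt{(G-A)^2+\theta}.$$
*For $\theta>0$, an optimal schedule has the single query interval $[t_0,1]$, where*
$$t_0^{\,p}=\frac{(G-A)^2}{(G-A)^2+\theta}.$$

The parameter $t_0$ plays the role of the coefficient $\lambda^*$ in [1]. It says how far to trust the surrogate before consulting the target.

For $p=1$ we have $A=0$ and $G=1$, which recovers the quadrature law $\sqrt{1+\theta}$. For $p=2$ we have $G=A=\sqrt2$, and the two resources add. For $p\ge3$ we have $G>A$ [17]. The first queries then gain only about $\theta/(2(G-A))$, and square-root growth begins at $\theta\approx(G-A)^2$.

The table evaluates the formulas at $p=3$, where $G\approx1.657$ and $A\approx1.633$.

| $\theta$ | 0.01 | 0.1 | 1 |
|---|---|---|---|
| Quadrature, $\sqrt{G^2+\theta}$ | 1.660 | 1.687 | 1.935 |
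| **Optimum, $\mathcal V(\theta)$** | **1.736** | **1.950** | **2.633** |
| Sum, $G+\sqrt\theta$ | 1.757 | 1.973 | 2.657 |

### 4.2 The value of computation on the surrogate

The schedule with $t_0=0$ and $S=[0,1]$ has value $A+\sqrt\theta$. It needs only a bounded number of Hessian eigendecompositions, so it runs in polynomial time. The next result compares it with all attacks.

**Corollary 2.** *For every mixture $\xi$ with $\xi(1)=1$:*

1. *$\max\{G,A+\sqrt\theta\}\le\mathcal V(\theta)\le G+\sqrt\theta$. For $\theta>0$, the upper bound is attained if and only if $G=A$.*
2. *$\mathcal V(\theta)-\sqrt\theta\to A$ as $\theta\to\infty$.*
3. *If $\xi'(0)=0<\xi''(0)$, then $\mathcal V(\theta)=A+\sqrt\theta$ for all $\theta\ge4\xi'''(1)^2/\xi''(0)^3$.*

**Remark 2.** Part 3 includes losses with $G>A$, such as $\xi(t)=ct^2+(1-c)t^3$ for small $c>0$. Without queries, exhaustive search on such a surrogate beats Hessian ascent. Above the stated threshold, and with $q=o(D)$, it gives no advantage at leading order. The threshold $A$ for Lipschitz algorithms thus appears here as an information-theoretic limit.

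## 5 Conclusion

For isotropic Gaussian polynomial losses on the $\ell_2$ ball, formula (2) gives the optimal combination of a surrogate with $1\ll q\ll D$ queries. An optimal attack divides the perturbation radius between search on the surrogate and steps steered by the target. When $q/D\to\tau>0$, our bounds differ by $O(\tau^{2/3})$, and we do not determine the exact value. We make no claim about trained networks or other threat models.

## A Proofs

Write $H=h/\sqrt D$. Constants $C$ depend only on $\xi$, and "whp" means with probability tending to one. Besides (1), we use three known facts.

- **(F1)** Whp, the derivatives of $H$ of orders at most three have operator norm at most $C$ throughout the ball [11, Proposition 2.12]. By Gaussian concentration, also $\mathbb E\sup_{\|x\|\le1}H(x)^2\le C$.
- **(F2)** Let $\zeta'(0)=0$, and fix $k$ and $\epsilon>0$. Whp, a field with mixture $\zeta$ is at least $(\Gamma(\zeta)-\epsilon)\sqrt D$ at $k$ unit vectors whose pairwise inner products lie in $[-\epsilon,\epsilon]$ [11, Corollary 1.7 and the discussion after Remark 1.8].
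- **(F3)** The spectral measure of a normalized $D\times D$ GOE matrix lies outside a fixed weak neighborhood of the semicircle law with probability at most $e^{-cD^2}$, for some $c>0$ and all large $D$ [18].

### A.1 Properties of the surrogate

Couple fields with different mixtures through the same homogeneous components. Then (F1) shows that $\Gamma$ is continuous in the coefficients at bounded degree. Hence $R$ and $J$ are continuous.

In (1), the AM–GM inequality and the best constant $\varphi$ give $\int_0^1\sqrt{\zeta''}\le\Gamma(\zeta)\le\sqrt{\zeta'(1)}$. Since $\xi_{a,b}'(1)\le(b-a)^2\xi''(b)$, we obtain
$$0\le J(a,b)-\int_a^b\sqrt{\xi''}\le(b-a)\Big(\sqrt{\xi''(b)}-\sqrt{\xi''(a)}\Big)\le C(b-a)^{3/2}.\tag{3}$$

If $\|x\|^2=a$ and $y,y'\perp x$, then
$$\operatorname{Cov}\big(h(x+y)-h(x),\,h(x+y')-h(x)\big)=\xi(a+\langle y,y'\rangle)-\xi(a),\tag{4}$$
and the same holds for $r$.

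For a unit vector $u$, define
$$X_k(u,a,b)=\max_{\substack{v_1,\dots,v_k\perp u\\ \text{orthonormal}}}\frac1k\sum_{i=1}^k\Big[H\big(\sqrt a\,u+\sqrt{b-a}\,v_i\big)-H(\sqrt a\,u)\Big].$$
The following lemma adapts arguments from [12, 14, 15].

**Lemma 1.** *For every $\epsilon>0$ and every sufficiently large fixed $k$, the following hold whp.*

*(a) $|\max_{\|x\|^2=b}H(x)-R(b)|\le\epsilon$ for all $b\in[0,1]$.*

*(b) $|X_k(u,a,b)-J(a,b)|\le\epsilon$ for all $u$ and all $0\le a\le b\le1$.*

*(c) For all $\|x\|\le1$, the $(q+2)$-th largest eigenvalue of $\nabla^2H(x)$ is at least $\gamma_\tau\sqrt{\xi''(\|x\|^2)}-\epsilon$.*

*Proof.* (a) Apply (1) on a finite grid of radii, and use (F1) and the continuity of $R$.

(b) First fix $(u,a,b)$. By (4), the increment field in the definition of $X_k$, with its linear part removed, is $D^{-1/2}$ times a field with mixture $\xi_{a,b}$ on $u^\perp$. The linear parts contribute at most $C/\sqrt k$, because $\|k^{-1}\sum_iv_i\|=k^{-1/2}$.

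We bound the remaining part above by (1) and below by (F2). Gram–Schmidt and (F1) make the vectors in (F2) exactly orthogonal at arbitrarily small cost. Thus the median of $X_k$, which does not depend on $u$, is within $C/\sqrt k+o(1)$ of $J(a,b)$.

By (4), each average in the definition of $X_k$ has variance at most $1/(kD)$. Gaussian concentration bounds the probability of a deviation $\epsilon/4$ from the median by $2e^{-kD\epsilon^2/32}$.

On the event (F1), $X_k$ is $C$-Lipschitz in $(u,\sqrt a,\sqrt{b-a})$, uniformly in $k$. To see this, transport the $v_i$ by the plane rotation taking $u$ to $u'$, which moves each unit vector by at most $\|u-u'\|$. It therefore suffices to consider $(C/\epsilon)^D$ vectors $u$ and a fixed finite set of pairs $(a,b)$. For large $k$, a union bound proves (b).

(c) For fixed $x$, the compression of $\nabla^2h(x)$ to a hyperplane orthogonal to $x$ is $\sqrt{\xi''(\|x\|^2)}$ times a GOE matrix with off-diagonal variance one. By (F3) and interlacing, the claim with $\epsilon/2$ fails at $x$ with probability at most $e^{-cD^2}$. Take a union bound over a net of size $e^{O(D)}$, and use the third derivative bound in (F1). ∎

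Applying (b) at a maximizer from (a) gives
$$R(a)+J(a,b)\le R(b).\tag{5}$$

### A.2 Proof of Theorem 1, part 1

**Step 1: the information in the queries.** Write $r(x)=\langle g,\Phi(x)\rangle$, where $g$ is a standard Gaussian vector and $\langle\Phi(x),\Phi(y)\rangle=\xi(\langle x,y\rangle)$. Add $q$ unused coordinates to the feature space. We may assume that the attack makes exactly $q$ queries.

Condition on $h$ and on the random seed of the attack. Apply Gram–Schmidt to the features of the successive query points to obtain orthonormal $e_1,\dots,e_q$. When a feature lies in the span of the earlier vectors, choose any new orthogonal unit vector. Put
$$z_i=\langle g,e_i\rangle,\qquad\mu=q^{-1/2}\sum_{i=1}^qz_ie_i .$$
Each $e_i$ is a function of $z_1,\dots,z_{i-1}$, and $\hat x$ is a function of $z$. By induction, the $z_i$ are independent standard Gaussians. Given $z$, the vector $g-\sqrt q\,\mu$ is standard Gaussian on the orthogonal complement of the $e_i$. Hence
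$$W:=H(\hat x)+\sqrt{\theta_D}\,\langle\mu,\Phi(\hat x)\rangle\qquad\text{satisfies}\qquad\mathbb E(Y-W)^2\le\frac1{\alpha^2D}\to0.\tag{6}$$
Since $\mathbb E\|\mu\|^2=1$ and $\|\Phi(\hat x)\|\le1$, both $W$ and $Y$ are bounded in $L^2$, uniformly over attacks.

Suppose that $\mathbb P(W>m)\ge2c>0$ along a subsequence of dimensions. It suffices to prove $m\le\mathcal V(\theta)$.

By a diagonal choice of high-probability events, we can fix a surrogate and a seed in each large dimension of this subsequence such that:

- the conditional probability of $W>m$ is at least $c$;
- the derivative bounds in (F1) hold;
- for each $\epsilon=1/j$, Lemma 1(a) and (b) hold with some $k=k(j)$ in all sufficiently large dimensions.

From now on, only $z$ is random.

**Step 2: a tree of successful runs.** Fix $K$, and split the queries into $K$ consecutive blocks whose sizes differ by at most one. Call a realization of the first $j$ blocks *good* if, given it, $W>m$ has probability at least $c2^{-j}$.

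The empty realization is good, and a good realization of all $K$ blocks has $W>m$. Given a good realization of $j<K$ blocks, its extension by the next block is good with probability at least $c2^{-j-1}$.

Associate with such an extension the vector $w=q^{-1/2}\sum z_ie_i$, summed over the new block. Before we condition on the extension being good, $\|w\|^2$ has mean $1/K+O(1/q)$ and variance at most $2/q$. For two independent extensions, orthogonality of martingale increments and Bessel's inequality give
$$\mathbb E\langle w,w'\rangle^2=\frac1q\,\mathbb E\sum_i\langle w,e_i'\rangle^2\le\frac1q .$$

Now draw $\lfloor q^{1/8}\rfloor$ independent extensions, each conditioned to be good. The conditioning multiplies the probability of an event involving at most two extensions by at most $(2^K/c)^2$. By Chebyshev's inequality and a union bound, with probability $1-O(q^{-1/4})$ all of the extensions satisfy
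$$\big|\|w\|^2-1/K\big|\le q^{-1/4},\qquad|\langle w,w'\rangle|\le q^{-1/4}\quad\text{for distinct extensions}.\tag{7}$$

Fix such a family and repeat the construction at each of its members. We obtain a deterministic tree of depth $K$ whose branching number tends to infinity. Every leaf has $W>m$, and siblings satisfy (7).

**Step 3: passing to the limit.** Fix a nonprincipal ultrafilter on the remaining dimensions. Form the Hilbert ultraproducts of the input spaces and of the feature spaces. Their elements are bounded sequences, with the limiting inner product, modulo null sequences.

The maps $H$ and $\Phi$ pass to the unit ball of the first space. There $H$ is Lipschitz, $\langle\Phi(x),\Phi(y)\rangle=\xi(\langle x,y\rangle)$, and
$$H(x)\le R(\|x\|^2).\tag{8}$$

The limiting tree has countably infinite branching. Each nonroot vertex $v$ carries a vector $w_v$ of norm $K^{-1/2}$, and siblings carry orthogonal vectors. Let $\mu_v$ be the sum of these vectors along the path to $v$. Each leaf $v$ carries a point $x_v$ with
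$$H(x_v)+\sqrt\theta\,\langle\mu_v,\Phi(x_v)\rangle\ge m.\tag{9}$$

Suppose that $x_n\rightharpoonup x$ weakly in the unit ball, with $\|x\|^2=a$ and $\|x_n\|^2\to b$. We claim that
$$\Phi(x_n)\rightharpoonup\Phi(x),\qquad\|\Phi(x_n)-\Phi(x)\|^2\to\xi(b)-\xi(a),\tag{10}$$
$$\limsup_nH(x_n)\le H(x)+J(a,b).\tag{11}$$

For (10), note that $\xi(\langle x_n,y\rangle)\to\xi(\langle x,y\rangle)$ for every $y$. The vectors $\Phi(x_n)$ are bounded and lie in the closed span of the $\Phi(y)$, so they converge weakly. Expanding the square gives the second limit.

For (11), the case $b=a$ follows from strong convergence. If $b>a$, pass to a subsequence that attains the upper limit. The vectors $y_n=x_n-x$ converge weakly to zero, and $\|y_n\|^2\to b-a$. Given $\epsilon=1/j$, choose $k(j)$ late terms whose inner products with each other and with $x$ are sufficiently small.

Represent $x$ by vectors of squared norm exactly $a$. Gram–Schmidt moves the representatives of the chosen $y_n$ by at most $\epsilon$, and makes them orthogonal to each other and to the representative of $x$, with squared norm $b-a$. Lemma 1(b) then gives (11) up to an error $C\epsilon$. When $a=0$, we apply it with any $u$ orthogonal to these vectors. Letting $\epsilon\to0$ proves (11).

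**Step 4: backward induction.** Put
$$L(a,b)=J(a,b)+\sqrt{\theta\,(\xi(b)-\xi(a))/K}.$$
We claim that for every vertex $v$ of depth $j$, there are a point $x_v$ and numbers $\|x_v\|^2=t_j\le\dots\le t_K\le1$ such that
$$H(x_v)+\sqrt\theta\,\langle\mu_v,\Phi(x_v)\rangle+\sum_{i>j}L(t_{i-1},t_i)\ge m.\tag{12}$$

At the leaves this is (9). Suppose that it holds at the children of $v$, and denote their points by $x_n$ and their vectors by $w_n$. Pass to a subsequence along which $x_n$ converges weakly to a point $x_v$ and the associated numbers converge to $t_{j+1},\dots,t_K$. Put $t_j=\|x_v\|^2$, which is at most $t_{j+1}$.

The $w_n$ are bounded and orthogonal, so $\langle w_n,\Phi(x_v)\rangle\to0$. By (10) and Cauchy–Schwarz,
$$\limsup_n\,\langle\mu_v+w_n,\Phi(x_n)\rangle\le\langle\mu_v,\Phi(x_v)\rangle+\sqrt{(\xi(t_{j+1})-\xi(t_j))/K}.$$
Together with (11) and the continuity of $L$, this proves (12) at $v$.

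At the root $\mu_v=0$, so (8) yields
$$m\le R(t_0)+\sum_{i=1}^KJ(t_{i-1},t_i)+\sqrt{\frac\theta K}\sum_{i=1}^K\sqrt{\xi(t_i)-\xi(t_{i-1})}.\tag{13}$$

**Step 5: extracting a schedule.** Label the intervals $[t_{i-1},t_i]$ longer than $K^{-1/2}$ as jumps. Label the others, and also $[t_K,1]$, as query intervals. Discard intervals of length zero.

There are at most $\sqrt K$ jumps. By Cauchy–Schwarz, they contribute at most $\sqrt\theta K^{-1/4}$ to the last term of (13), while the short intervals contribute at most $(\theta\int_S\xi')^{1/2}$. By (3), the values of $J$ on the short intervals sum to at most $\int_S\sqrt{\xi''}+CK^{-1/4}$. Therefore
$$m\le\mathcal V(\theta)+(C+\sqrt\theta)K^{-1/4}.$$
Since $K$ was arbitrary, $m\le\mathcal V(\theta)$. ∎

### A.3 Proof of Theorem 1, parts 2 and 3

Fix a schedule with $M$ jumps, and let each query piece have length at most $\eta$. Every step of Algorithm 1 is orthogonal to the current point, so $\|x\|^2$ follows the schedule. We bound the two terms of
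$$Y=H(\hat x)+\sqrt{\theta_D/q}\;r(\hat x).$$

**The surrogate term.** Suppose that $h$ satisfies (F1) and Lemma 1. These bounds are uniform in $x$, so they apply at the adaptively chosen iterates.

The initial value is at least $R(t_0)-\epsilon$. A jump gains at least $J(a,b)-\epsilon$, averaged over its random index. A query step is orthogonal to $\nabla H(x)$ and lies in the top eigenspace. By Taylor's theorem, it gains at least
$$\tfrac s2\big(\gamma_\tau\sqrt{\xi''(t)}-\epsilon\big)-Cs^{3/2}.$$
The exceptional surrogates contribute $o(1)$, by the $L^2$ bound in (F1). Summing, and using that $\sqrt{\xi''}$ is Hölder continuous with exponent $1/2$, we get
$$\liminf\mathbb EH(\hat x)\ge R(t_0)+\sum_{\rm jumps}J(a,b)+\frac{\gamma_\tau}2\int_S\sqrt{\xi''}-(M+2)\epsilon-C\sqrt\eta.\tag{14}$$

**The residual at the start and on jumps.** The initial point is independent of $r$, so $\mathbb Er(x)=0$ there.

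At a jump, (4) shows that the vectors $\Phi(x+y_i)-\Phi(x)$ are orthogonal and have norm at most one. Their average has norm at most $k^{-1/2}$. By Step 1 of A.2, the conditional mean of $g$ given the history has expected norm at most $\sqrt q$. Hence a jump changes $\mathbb Er(x)$ by at most $\sqrt{q/k}$ in absolute value.

**The residual on query steps.** Consider the piece $[t,t+s]$, and put $\kappa(z)=\xi(t+z)-\xi(t)$. Let $y\in\operatorname{span}(u_1,\dots,u_n)$, and let $x'$ be $x$ or an earlier query point. Since $y\perp x'$,
$$\langle\Phi(x+y)-\Phi(x),\Phi(x')\rangle=0.$$
Given the history, the field $y\mapsto r(x+y)-r(x)$ on this span is therefore centered Gaussian, with covariance $\kappa(\langle y,y'\rangle)$.

In particular, the $d_i$ are independent $N(0,\kappa(s))$ variables. The step is $y=\sqrt s\sum_id_iu_i/\|d\|$, and Gaussian conditioning gives
$$\mathbb E\big[r(x+y)-r(x)\,\big|\,\text{history},d\big]=\frac1{\kappa(s)}\sum_id_i\,\kappa\Big(\frac{s\,d_i}{\|d\|}\Big).$$
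The polynomial $\kappa$ has nonnegative coefficients. Its even powers contribute zero in expectation, by the symmetry $d\mapsto-d$. Its odd powers contribute nonnegative terms. Keeping only the linear term, the expected gain is at least
$$\frac{s\,\xi'(t)\,\mathbb E\|d\|}{\kappa(s)}=(1+o(1))\,s\,\xi'(t)\Big(\frac q{\int_S\xi'}\Big)^{1/2}.$$
Here we used $n=(1+o(1))\,q\,\kappa(s)/\int_S\xi'\to\infty$.

Let $S$ be nonempty; otherwise only the jump term below is present. Summing over all steps gives
$$\liminf\frac{\mathbb Er(\hat x)}{\sqrt q}\ge\Big(\int_S\xi'\Big)^{-1/2}\sum_{\rm pieces}s\,\xi'(t)-\frac M{\sqrt k}.\tag{15}$$
The first term tends to $(\int_S\xi')^{1/2}$ as $\eta\to0$.

Choose a nearly optimal schedule in (2), then $\eta$ and $\epsilon$ small, and then $k$ large. Since $\int_S\sqrt{\xi''}\le A$, the bounds (14) and (15) prove part 2.

For part 3, part 1 and the uniform $L^2$ bound give $\mathbb E(Y-\mathcal V(\theta))_+\to0$ for every sequence of attacks. When $\tau=0$, a diagonal choice in part 2 gives attacks with $\liminf\mathbb EY\ge\mathcal V(\theta)$. These attacks satisfy $\mathbb E|Y-\mathcal V(\theta)|\to0$, and both claims follow. ∎

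### A.4 Proof of Corollary 1

For $\xi(t)=t^p$, homogeneity gives $R(b)=Gb^{p/2}$. Direct integration gives $\int_a^b\sqrt{\xi''}=A(b^{p/2}-a^{p/2})$ with the stated $A$. By (5), $J(a,b)\le G(b^{p/2}-a^{p/2})$.

Given a schedule, let $B$ be the image of $[0,1]\setminus S$ under $t\mapsto t^{p/2}$, and let $y$ be its Lebesgue measure. The first three terms of (2) sum to at most $Gy+A(1-y)$. Moreover,
$$1-\int_S\xi'=\int_B2u\,du\ge y^2 .$$
By Cauchy–Schwarz, the value of the schedule is at most
$$A+(G-A)y+\sqrt\theta\sqrt{1-y^2}\le A+\sqrt{(G-A)^2+\theta}.$$
For $\theta>0$, every inequality is an equality when $S=[t_0,1]$ with the stated $t_0$. For $\theta=0$, take $t_0=1$. ∎

### A.5 Proof of Corollary 2

Write the value of a schedule as
$$A+e+\sqrt{\theta(1-\omega)},\qquad\omega=1-\int_S\xi' .$$
Here $e$ is the sum of $R(t_0)-\int_0^{t_0}\sqrt{\xi''}$ and of the excesses $J(a,b)-\int_a^b\sqrt{\xi''}$ over the jumps. By (3) and (5), $e\le G-A$.

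Let $P$ be the degree of $\xi$. Since $\xi(b)-\xi(a)\ge\xi(b-a)\ge(b-a)^P$, the interval $[0,t_0]$ and every jump have length at most $\omega^{1/P}$. Using (3) and $R(t_0)\le\sqrt{t_0\,\xi'(1)}$, we obtain
$$e\le C\omega^{1/(2P)}.\tag{16}$$

*Part 1.* The lower bounds come from $t_0=1$ and from $S=[0,1]$. The upper bound follows from $e\le G-A$, and it is attained if $G=A$. Conversely, suppose that $\mathcal V(\theta)=G+\sqrt\theta$ with $\theta>0$. A maximizing sequence of schedules must have $\omega\to0$ and $e\to G-A$. Then (16) forces $G=A$.

*Part 2.* By (16) and $\sqrt{1-\omega}\le1-\omega/2$,
$$0\le\mathcal V(\theta)-A-\sqrt\theta\le\sup_{0\le\omega\le1}\Big(C\omega^{1/(2P)}-\tfrac12\omega\sqrt\theta\Big).$$
The right side tends to zero as $\theta\to\infty$.

*Part 3.* Since $\xi'(0)=0$, we have $R(b)=J(0,b)$. Put $c=\xi'''(1)/\xi''(0)^{3/2}$. By (3) and $\xi(b)-\xi(a)\ge\xi''(0)(b-a)^2/2$,
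$$J(a,b)-\int_a^b\sqrt{\xi''}\le\frac{\xi'''(1)(b-a)^2}{2\sqrt{\xi''(0)}}\le c\,(\xi(b)-\xi(a)).$$
Thus $e\le c\,\omega$, and every schedule has value at most $A+\sqrt\theta+\omega(c-\sqrt\theta/2)$. For $\theta\ge4c^2$, this is at most $A+\sqrt\theta$, which the schedule $S=[0,1]$ attains. ∎
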